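# Berry–Esseen bounds for stochastic approximation with slowly mixing Markovian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bias-corrected Polyak–Ruppert average of a scalar linear recursion driven by a Markov chain, with step sizes of order $k^{-\alpha}$, $1/2<\alpha<1$. Cai, Qin and Zhang proved a Berry–Esseen bound of order $n^{-\alpha/2}$ under a domination condition that forces uniform ergodicity. We remove this condition and require only third moments of the excursions from a small set. Our bound is $n^{-1/2}$ plus a term measuring the transient overshoot of the iterates. Under their assumptions it gives the optimal order $n^{-1/2}$.

For bounded coefficients we determine how fast the chain has to mix. With return-time tails $\exp(-\lambda t^{1-\alpha})$, the order $n^{-1/2}$ is guaranteed exactly when $\lambda$ exceeds an explicit constant. With tails $t^{-p}$, $p>3$, the exact worst-case order is $(\log n)^{-(p-1)/(1-\alpha)}$. In both cases, discarding a vanishing fraction of the iterates restores the order $n^{-1/2}$.

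**MSC:** Primary 60F05, 60J10; secondary 62L20.

**Keywords:** Berry–Esseen bound, Polyak–Ruppert averaging, subgeometric ergodicity, regeneration, burn-in.

## 1 Introduction

Stochastic approximation solves an equation that can only be observed with noise, by correcting a running estimate after each observation [18]. Averaging the successive estimates gives an asymptotically normal and efficient estimator [17, 19]. Confidence intervals built on it depend on the accuracy of the normal approximation. In reinforcement learning and in simulation the observations usually come from a Markov chain, which on an infinite state space may forget its past slowly.

We study the scalar recursion
$$
\theta_k=\theta_{k-1}-\epsilon_k\{a(X_k)\theta_{k-1}-b(X_k)\},\qquad \epsilon_k=\epsilon_0k^{-\alpha},\quad \epsilon_0>0,\quad \tfrac12<\alpha<1. \tag{1.1}
$$
Here $\theta_0$ is deterministic and $(X_k)$ is a Markov chain with kernel $P$ and invariant law $\pi$. The target is $\theta^*=\pi(b)/\pi(a)$, where $\pi(a)>0$.

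For independent observations and bounded coefficients, Butyrin et al. [6] obtained the rate $n^{-\alpha/2}$ with the finite-sample covariance. Butyrin, Moulines, Naumov and Samsonov [7] recently improved it to $n^{-1/2}$ in every fixed dimension and showed that this order is optimal.

For Markov observations and centering at $\theta^*$, Srikant [21] obtained $n^{-1/6}$. Samsonov et al. [20], Wu, Wei and Rinaldo [22] and Zhang and Xie [23] obtained $n^{-1/4}$. These rates are in various metrics, and some carry logarithmic factors. The closest work is that of Cai, Qin and Zhang [8]. They subtract the first-order bias and prove the Kolmogorov rate $n^{-\alpha/2}$ for (1.1), assuming fourth moments of $a,b$ and
$$
P(x,\cdot)\le K\pi\quad\text{for all }x. \tag{1.2}
$$

All these Markovian results assume geometric mixing. Condition (1.2) is especially restrictive: for the chain of consecutive state pairs used in temporal difference learning, it forces a finite state space.

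For additive functionals, Bolthausen [3, 4] showed that third moments of the regeneration cycles already give the rate $n^{-1/2}$. The recursion (1.1) has an additional difficulty, because a long stay in $\{a<0\}$ amplifies the error exponentially. This is known to destroy moment bounds [5, 9]. We determine its effect on the normal approximation.

Our proof needs no moment bound on the iterates. We clip them and compare the clipped average with a martingale indexed by regeneration cycles. This uses the splitting of [2, 15], the Poisson equation as in [12], and Lindeberg's method with conditional variances as in [10]. For high frequencies we resample Markov bridges. We take this device from [8], where it produces an exchangeable pair. Here it makes the characteristic function an approximate product, in the spirit of the conditioning arguments in [13, 14].

Let $d_n$ be the Kolmogorov distance between the statistic of [8] and the standard normal law. The main theorem states that
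$$
d_n\le \frac{C}{\sqrt n}\big\{1+\mathbb E(B\wedge\sqrt n)\big\},\qquad B=\sum_{k=1}^n(|\theta_k-\theta^*|-1)_+ ,
$$
and it also allows a burn-in. Under the assumptions of [8], $\mathbb EB$ is bounded. For bounded coefficients with $\inf a<0$, put $\lambda_*=\epsilon_0|\inf a|/(1-\alpha)$. The worst-case orders of $d_n$ are then as follows.

| Return-time tail | No burn-in | Burn-in $\lceil n^{1/(6\alpha-2)}\rceil$ |
|---|---|---|
| $e^{-\lambda t^{1-\alpha}}$, $\lambda>\lambda_*$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $e^{-\lambda t^{1-\alpha}}$, $0<\lambda\le\lambda_*$ | $n^{-\lambda/(2\lambda_*)+o(1)}$, not $O(n^{-1/2})$ | $n^{-1/2}$ |
| $t^{-p}$, $p>3$ | $(\log n)^{-(p-1)/(1-\alpha)}$ | $n^{-1/2}$ |

As in [8], we treat only dimension one. Section 2 states the results, and Section 3 derives them from six lemmas, which are proved in the appendices.

## 2 Main results

The state space $S$ is standard Borel. The symbols $\mathbb P$ and $\mathbb E$ without a subscript refer to the initial law $\nu$. A set $\mathsf C$ is *small* if $P^m(x,\cdot)\ge c_*\mu$ for all $x\in\mathsf C$, for some $m\ge1$, $c_*>0$ and probability measure $\mu$. Put
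$$
w=1+|a|+|b|,\qquad \tau_{\mathsf C}=\min\{k\ge1:X_k\in\mathsf C\},\qquad W_{\mathsf C}=\sum_{k=1}^{\tau_{\mathsf C}}w(X_k).
$$

**Assumption 2.1.** The chain is aperiodic and positive Harris recurrent. For some small set $\mathsf C$ with $\pi(\mathsf C)>0$,
$$
\sup_{x\in\mathsf C}\mathbb E_xW_{\mathsf C}^3<\infty,\qquad \mathbb EW_{\mathsf C}^2<\infty .
$$

**Remark 2.1.** Under the assumptions of [8], Lemma A.1 there gives $P^m(x,\cdot)\ge\pi/2$ for some $m$ and all $x$. Assumption 2.1 then holds with $\mathsf C=S$, uniformly in $\nu$. For bounded coefficients, the two moment conditions concern only return times. When $\nu=\pi$, the second follows from the first; see the proof of Lemma 3.1.

Write $\bar a=\pi(a)$, $h=a-\bar a$ and $\delta=a\theta^*-b$. For $f\in\{h,\delta\}$ let $v_f=\sum_{t\ge1}P^tf$, and set
$$
\Gamma=\pi(\delta^2+2\delta v_\delta),\qquad \kappa=\pi(\delta v_h).
$$
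Lemma 3.1 shows that these quantities are well defined.

**Assumption 2.2.** $\bar a>0$ and $\Gamma>0$.

For an integer burn-in $0\le n_0\le n/2$, define
$$
\bar\theta_n=\frac1{n-n_0}\sum_{k=n_0+1}^n\theta_k,\qquad 
q_i=\epsilon_i\sum_{k=i\vee(n_0+1)}^n\ \prod_{l=i+1}^k(1-\bar a\epsilon_l),
$$
$$
\beta_n=\frac{\kappa}{n-n_0}\sum_{i=1}^{n-1}q_i\epsilon_i,\qquad 
\widetilde\sigma_n^2=\frac1{n-n_0}\operatorname{Var}_\pi\Big(\sum_{i=1}^nq_i\delta(X_i)\Big),
$$
$$
T_n=\frac{\sqrt{n-n_0}\,(\bar\theta_n-\theta^*-\beta_n)}{\widetilde\sigma_n},\qquad d_n=\sup_{z\in\mathbb R}|\mathbb P(T_n\le z)-\Phi(z)|.
$$
For $n_0=0$, this is exactly the statistic of [8, Theorem 2.1]. With $\Delta_k=\theta_k-\theta^*$, define the overshoot
$$
B=\sum_{n_0/2<k\le n}(|\Delta_k|-1)_+ .
$$

**Theorem 2.1.** Under Assumptions 2.1 and 2.2 there are $C,n_*<\infty$ such that, for all $n\ge n_*$ and $0\le n_0\le n/2$,
$$
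d_n\le\frac{C}{\sqrt n}\big\{1+\mathbb E(B\wedge\sqrt n)\big\}. \tag{2.1}
$$
The constants depend on $P,\mathsf C,a,b,\alpha,\epsilon_0,\theta_0$, and on $\nu$ only through an upper bound for $\mathbb EW_{\mathsf C}^2$.

The overshoot can be estimated from the model. For bounded $a$, put
$$
\lambda_*=\frac{\epsilon_0}{1-\alpha}\,\sup_x\max\{-a(x),0\}.
$$

**Corollary 2.2.** Under Assumptions 2.1 and 2.2, the following hold for large $n$.

1. If $\sum_k\mathbb E\Delta_k^4<\infty$, then $d_n\le Cn^{-1/2}$. In particular, this bound holds under the hypotheses of [8, Theorem 2.1], uniformly in $\nu$.
2. If $a$ is bounded and nonnegative, then $d_n\le Cn^{-1/2}$.
3. If $a$ is bounded and $n_0\ge1$, then $d_n\le C(n^{-1/2}+n_0^{1-3\alpha})$.
4. Let $a,b$ be bounded and $0<r\le1$. Suppose that, for some $\lambda>r\lambda_*$,
$$\sup_{x\in\mathsf C}\mathbb E_x\exp(\lambda\tau_{\mathsf C}^{1-\alpha})+\mathbb E\exp(\lambda\tau_{\mathsf C}^{1-\alpha})<\infty.$$
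Then $d_n\le Cn^{-r/2}$.
5. Let $a,b$ be bounded and $p>3$. If $\sup_{x\in\mathsf C}\mathbb P_x(\tau_{\mathsf C}>t)=O(t^{-p})$ and $\mathbb P(\tau_{\mathsf C}>t)=O(t^{1-p})$, then $d_n\le C(\log n)^{-(p-1)/(1-\alpha)}$.

The order $n^{-1/2}$ is optimal already for independent observations [7, Proposition 2.3]. The next theorem shows that parts 4 and 5 are sharp too. It uses a renewal chain of the kind used in [9] to show instability of moments.

Let $\tau\ge1$ be an integer random variable. Let the chain on $\{0,1,\dots\}$ move from $x\ge1$ to $x-1$, and from $0$ to an independent copy of $\tau-1$. Take $\nu=\pi$, $\theta_0=1$, $n_0=0$, and
$$
a(0)=2/\pi(0),\qquad a(x)=-1\ \ (x\ge1),\qquad b=\pi(0)-\mathbf 1_{\{0\}}. \tag{2.2}
$$
Then $\theta^*=0$ and $\lambda_*=\epsilon_0/(1-\alpha)$.

**Theorem 2.3.** In both cases below, this model satisfies Assumptions 2.1 and 2.2.

1. Let $\mathbb P(\tau>t)=\exp(-\lambda t^{1-\alpha})$ for integers $t\ge0$, where $\lambda>0$. Then $d_n=O(n^{-1/2})$ if and only if $\lambda>\lambda_*$. For $\lambda\le\lambda_*$, we have $d_n=n^{-\lambda/(2\lambda_*)+o(1)}$.
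2. Let $\mathbb P(\tau>t)=(1+t)^{-p}$ with $p>3$. Then $d_n\asymp(\log n)^{-(p-1)/(1-\alpha)}$.

**Remark 2.2.** Polynomial mixing of any fixed order therefore guarantees no polynomial rate for the full average. By Corollary 2.2(3), the loss comes from the early iterates. Discarding the first $\lceil n^{1/(6\alpha-2)}\rceil=o(n)$ of them gives the rate $n^{-1/2}$.

## 3 Proofs of main results

Throughout, $n$ is large, $c,C$ are positive constants, and $N$ is an independent standard normal variable. We write $f_i=f(X_i)$ and
$$
\epsilon_{j:k}=\sum_{j<i\le k}\epsilon_i,\qquad \Pi_{j,k}=\prod_{j<i\le k}(1-\epsilon_ia_i),\qquad \varrho_n=\frac{1+\mathbb E(B\wedge\sqrt n)}{\sqrt n}.
$$
The filtration $(\mathcal F_k)$ is that of the chain, enlarged by one independent uniform variable at each time. These variables are used for splitting.

### 3.1 Main idea of the proof of Theorem 2.1

The errors satisfy $\Delta_k=(1-\epsilon_ka_k)\Delta_{k-1}-\epsilon_k\delta_k$, and their moments may be huge. We therefore put $y_k=(-3)\vee(\Delta_k\wedge3)$ and define a perturbation $e_k$ by
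$$
y_k=(1-\bar a\epsilon_k)y_{k-1}-\epsilon_k(\delta_k+h_ky_{k-1}-e_k). \tag{3.1}
$$
Thus $e_k=0$ whenever $|\Delta_{k-1}|\vee|\Delta_k|\le3$. Set
$$
Z_{k,l}=-\sum_{k<i\le l}q_i(\delta_i+h_iy_{i-1}+\kappa\epsilon_i),\qquad V_{k,l}=\Gamma\sum_{k<i\le l}q_i^2,
$$
$$
R_l=y_0\sum_{n_0<k\le n}\prod_{i=1}^k(1-\bar a\epsilon_i)+\sum_{i=1}^lq_ie_i+\sum_{n_0<k\le l}(\Delta_k-y_k).
$$
Solving (3.1) and summing gives the exact decomposition
$$
\Sigma:=\sum_{n_0<k\le n}\Delta_k-\kappa\sum_{i=1}^nq_i\epsilon_i=Z_{0,n}+R_n. \tag{3.2}
$$
The effect of clipping after time $s$ is measured by
$$
M_s=\sum_{s<k\le n}\big\{|e_k|+(|\Delta_k|-1)_+\big\}.
$$
We also fix
$$
n_1=\lceil0.6n\rceil,\quad n_2=\lceil0.7n\rceil,\quad n_3=\lceil0.8n\rceil,\quad \mathcal A=\{|\Delta_{n_1}|\le1+\sqrt n\},
$$
and $\gamma=\frac15\min\{3\alpha-\frac32,\frac{1-\alpha}8\}>0$.

On $\mathcal A$, clipping after time $n_2$ is very unlikely. Each $Z_{k,l}$ is close to normal when tested against smooth functions. At frequencies up to $n^\gamma$, the contributions before and after $n_3$ are nearly independent, so each supplies a Gaussian factor that damps the other's error. Bridge resampling handles the remaining frequencies.

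### 3.2 Preliminary lemmas

The first three lemmas are proved in Appendix A. We begin with the mixing properties that follow from Assumption 2.1.

**Lemma 3.1.** Let $\omega(x)=\mathbb E_xW_{\mathsf C}$. Then $w,\omega\in L^2(\pi)$, and $\mathbb E(\omega_k^2+w_{k+1}^2)\le C$ for all $k\ge0$. Moreover,
$$
\sum_{t\ge1}\sup_{|f|\le w}|P^tf(x)-\pi(f)|\le C\omega(x),\qquad \|P^t(x,\cdot)-\pi\|_{\rm TV}\le \frac{C\omega(x)}t. \tag{3.3}
$$

**Lemma 3.2.** Put $q_0=q_1$ and $q_i=0$ for $i>n$. Then
$$
|q_i|\le C,\qquad |q_{i+1}-q_i|\le C\epsilon_i,\qquad \sum_i|q_{i+1}-q_i|\le C,
$$
and $q_i\ge c$ for $n/2<i\le0.9n$. Also $\sqrt{n-n_0}\,\widetilde\sigma_n=V_{0,n}^{1/2}+O(1)$.

Pathwise stability will replace moment stability. For $\eta>0$, an integer $s\ge1$ and $1\le z\le s^{1-\alpha}$, let $\Omega(s,z)$ be the event that
$$
\Big|\sum_{j<i\le k}\epsilon_if_i\Big|\le\eta(z+\epsilon_{j:k})\quad\text{for all }s\le j\le k\text{ and }f\in\{h,\delta,w-\pi(w)\}. \tag{3.4}
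$$

**Lemma 3.3.** (i) Let $p\ge3$, and suppose that $\sup_{x\in\mathsf C}\mathbb P_x(W_{\mathsf C}>t)\le Ct^{-p}$ and $\mathbb P(W_{\mathsf C}>t)\le Ct^{1-p}$. This always holds for $p=3$. Then
$$
\mathbb P(\Omega(s,z)^c)\le C_\eta s^{1-\alpha p}z^{-p}.
$$

(ii) Let $\eta$ be small and $s$ large. Every path satisfying (3.4) with $z=1$ has $\epsilon_iw_i\le1/2$ for $i>s$ and, for $s\le j\le k$,
$$
\sum_{j<i\le k}\epsilon_iw_i\le\eta+C\epsilon_{j:k},\qquad ce^{-C\epsilon_{j:k}}\le\Pi_{j,k}\le Ce^{-c\epsilon_{j:k}}, \tag{3.5}
$$
$$
|\Delta_k|\le Ce^{-c\epsilon_{s:k}}|\Delta_s|+C\eta. \tag{3.6}
$$
The constants in (ii) do not depend on $\eta$.

In the rest of this section, $\eta$ is fixed so that the last term of (3.6) is at most $1/2$. The next lemma is the estimate for smooth test functions, and is proved in Appendix B. Write $[f]=\max_{1\le i\le3}\|f^{(i)}\|_\infty$.

**Lemma 3.4.** Let $0\le k<l\le n$.

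(i) $\|Z_{k,l}\|_{3/2}\le C\sqrt{l-k}$.

(ii) $\mathbb E\min\{1,(|R_l|+M_{\lfloor n_0/2\rfloor})/\sqrt n\}\le C\varrho_n$.

(iii) For each integer $0\le s\le0.9(k\vee n_0)$ there is a random variable $\Xi$ with $\|\Xi\|_{3/2}\le C$ such that, for all $f\in C^3(\mathbb R;\mathbb C)$ with $|f|\le1$,
$$
\Big|\mathbb E\Big[f\Big(\frac{Z_{k,l}}{\sqrt n}\Big)\Big|\mathcal F_k\Big]-\mathbb Ef\Big(N\sqrt{\tfrac{V_{k,l}}n}\Big)\Big|
\le C\,\mathbb E\Big[\frac{[f]\,\Xi}{\sqrt n}+(1+[f])\Big(1\wedge\frac{M_s}{\sqrt n}\Big)\Big|\mathcal F_k\Big].
$$

The last two lemmas are proved in Appendix C. One controls high frequencies, and the other is used for Corollary 2.2.

**Lemma 3.5.** There is $u_0>0$ such that $|\mathbb E[\mathbf 1_{\mathcal A}e^{\mathrm iu\Sigma}]|\le Cn^{1-3\alpha}$ whenever $n^{\gamma-1/2}\le|u|\le u_0$.

**Lemma 3.6.** Assume the hypotheses of Corollary 2.2(4), or those of Corollary 2.2(2) with $r=1$. Then $\mathbb E\sum_{k\ge1}(|\Delta_k|-1)_+^r<\infty$.

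### 3.3 Proof of the main theorem

We may assume $\varrho_n\le1/2$. With $\Omega=\Omega(n_1,1)$,
$$
\mathbb P(\mathcal A^c)\le\mathbb P(B>\sqrt n)\le\varrho_n,\qquad \mathbb P(\Omega^c)\le Cn^{1-3\alpha}\le C\varpi,\qquad \varpi:=n^{-1/2-5\gamma}.
$$
Put $\Sigma_k=R_{n_2}+Z_{0,k}$ for $k\ge n_2$, and $Z=Z_{n_3,n}$. On $\mathcal A\cap\Omega$, (3.6) gives $|\Delta_k|\le1$ for all $k\ge n_2$. On that event, $M_{n_2}=0$ and $\Sigma=\Sigma_{n_3}+Z$.

Lemma 3.4(ii) and (iii), with $s=\lfloor n_0/2\rfloor$, give
$$
\big|\mathbb Ef(\Sigma_k/\sqrt n)-\mathbb Ef(N\sqrt{V_{0,k}/n})\big|\le C(1+[f])\varrho_n,\qquad |f|\le1. \tag{3.7}
$$

Let $u=t/\sqrt n$ and $g(t)=\exp(-u^2V_{n_3,n}/2)$, so that $g(t)\le e^{-ct^2}$. We estimate
$$
\mathcal D(t)=\mathbb E\big[\mathbf 1_{\mathcal A\cap\Omega}\{e^{\mathrm iu\Sigma}-g(t)e^{\mathrm iu\Sigma_{n_3}}\}\big].
$$
Lemmas 3.4(i) and 3.5 give, respectively,
$$
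|\mathcal D(t)|\le C|t|\quad(|t|\le1),\qquad |\mathcal D(t)|\le C\varpi\quad(n^\gamma\le|t|\le u_0\sqrt n). \tag{3.8}
$$

Now let $|t|\le n^\gamma$ and $\mathsf p(t)=|t|+|t|^3$. Put $\mathcal E=\mathbf 1_{\mathcal A}\{\mathbb E[e^{\mathrm iuZ}|\mathcal F_{n_3}]-g(t)\}$. Then $\mathcal D(t)=\mathbb E[e^{\mathrm iu\Sigma_{n_3}}\mathcal E]+O(\varpi)$. Lemma 3.4(iii) with $s=n_2$ gives
$$
|\mathcal E|\le \frac{C\mathsf p(t)}{\sqrt n}\,\mathbb E[\Xi|\mathcal F_{n_3}]+C(1+\mathsf p(t))\,\mathbb P(\Omega^c|\mathcal F_{n_3}). \tag{3.9}
$$
Let $\ell=\lceil n^{(1+\alpha)/2}\rceil$ and $n'=n_3-2\ell$. By Lemma 3.4(i),
$$
\|e^{\mathrm iuZ_{n',n_3}}-1\|_3\le C\|uZ_{n',n_3}\|_{3/2}^{1/2}\le C|t|^{1/2}n^{-(1-\alpha)/8}.
$$
Hölder's inequality and (3.9) therefore yield
$$
\mathcal D(t)=\mathbb E[e^{\mathrm iu\Sigma_{n'}}\mathcal E]+O\big((1+|t|)^4\varpi\big). \tag{3.10}
$$

Define $Z^\circ$ like $Z$, with $y$ replaced by the solution of the error recursion started from zero at time $n_3-\ell$. By (3.5), $|Z-Z^\circ|\le n^{-2}$ on $\mathcal A\cap\Omega$. The variable $Z^\circ$ depends only on the states after time $n_3-\ell$, and $1/\ell\le\varpi$. By (3.3), there is consequently a number $\Theta(t)$ such that
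$$
\mathbb E[\Psi\mathcal E]=\Theta(t)\,\mathbb E[\Psi\mathbf 1_{\mathcal A}]+O(\varpi)
$$
for every $\mathcal F_{n'}$-measurable $\Psi$ with $|\Psi|\le1$.

Taking $\Psi=1$ and using (3.9) gives $|\Theta(t)|\le C\mathsf p(t)n^{-1/2}+C(1+\mathsf p(t))\varpi$. For $\Psi=e^{\mathrm iu\Sigma_{n'}}$, (3.7) gives $|\mathbb E[\Psi\mathbf 1_{\mathcal A}]|\le e^{-ct^2}+C(1+\mathsf p(t))\varrho_n$. Substitution in (3.10) shows that
$$
|\mathcal D(t)|\le\frac{C\mathsf p(t)}{\sqrt n}\big\{e^{-ct^2}+(1+\mathsf p(t))\varrho_n\big\}+C(1+|t|)^4\varpi .
$$
Use this for $n^{-1}\le|t|\le n^\gamma$, and (3.8) elsewhere. Then
$$
\int_{|t|\le u_0\sqrt n}\frac{|\mathcal D(t)|}{|t|}\,dt\le C\big(n^{-1/2}+n^{6\gamma-1/2}\varrho_n+n^{4\gamma}\varpi\big)\le C\varrho_n .
$$

Esseen's inequality states that, for distribution functions $F,G$ with $G'\le A$ and characteristic functions $\hat F,\hat G$,
$$
\sup|F-G|\le C\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{CA}T .
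$$
Apply it to the conditional laws, given $\mathcal A\cap\Omega$, of $\Sigma/\sqrt n$ and $(\Sigma_{n_3}+NV_{n_3,n}^{1/2})/\sqrt n$. The second has a uniformly bounded density. Removing the conditioning gives
$$
\sup_z\Big|\mathbb P(\Sigma\le z)-\mathbb E\,\Phi\big((z-\Sigma_{n_3})/V_{n_3,n}^{1/2}\big)\Big|\le C\varrho_n .
$$
By (3.7), the expectation is $\Phi(z/V_{0,n}^{1/2})+O(\varrho_n)$, uniformly in $z$.

Finally, $T_n=(\Sigma+\kappa q_n\epsilon_n)/(V_{0,n}^{1/2}+O(1))$ and $V_{0,n}\asymp n$. These deterministic changes of location and scale cost $O(n^{-1/2})$. This proves (2.1). $\square$

### 3.4 Proof of Corollary 2.2

For part 1, note that $B\le\sum_k\Delta_k^4$. Under the hypotheses of [8], Lemma B.1 there gives $\mathbb E\Delta_k^4\le C\epsilon_k^2$, uniformly in $\nu$. This is summable.

Parts 2 and 4 follow from Lemma 3.6, since $B\wedge\sqrt n\le n^{(1-r)/2}B^r$ and $B^r\le\sum_k(|\Delta_k|-1)_+^r$.

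For the remaining parts, boundedness of $a$ gives $|1-\epsilon_ia_i|\le1+\epsilon_i\sup(-a)_+$ for all large $i$. Hence
$$
|\Pi_{j,k}|\le C\exp\{\lambda_*(k-j)^{1-\alpha}\},\qquad 0\le j\le k. \tag{3.11}
$$

In part 3 we may assume that $n_0$ is large. Let $s=\lceil c_0n_0\rceil$. By (3.11) and Lemma 3.1, $|\Delta_s|\le Cs^2\exp(\lambda_*s^{1-\alpha})$ outside an event of probability $Cs^{-2}$. If $c_0$ is small, this bound and (3.6) give $|\Delta_k|\le1$ for all $k>n_0/2$ on $\Omega(s,1)$. Thus $\mathbb P(B>0)\le Cn_0^{1-3\alpha}$, and (2.1) applies.

In part 5, let $s=\lceil(c_0\log n)^{1/(1-\alpha)}\rceil$ and $z=s^{1-\alpha}$. On $\Omega(s,z)$ we have $0\le\Pi_{j,k}\le e^{\eta z}$ for $s\le j\le k$. With (3.11) and $c_0$ small, this bounds every $|\Pi_{j,k}|$ by $n^{1/8}$. Therefore $|\Delta_k|\le Ckn^{1/8}$.

If $\Omega(s',1)$ also holds, where $s'=\lceil n^{1/8}\rceil$, then $|\Delta_k|\le1$ for $k\ge2s'$, and so $B\le Cn^{3/8}$. By Lemma 3.3(i), the two events fail with probability at most $Cs^{1-p}+Cn^{-c}$. Now apply (2.1). $\square$

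### 3.5 Proof of Theorem 2.3

The chain is irreducible and aperiodic, with $\pi(x)=\mathbb P(\tau>x)/\mathbb E\tau$. The set $\mathsf C=\{0\}$ is small, and $\bar a=1+\pi(0)$. The sum of $b$ over an excursion is $\pi(0)\tau-1$, so $\Gamma=\pi(0)^3\operatorname{Var}\tau>0$. The assumptions hold, and Corollary 2.2 gives the upper bounds.

For the lower bounds we may assume $d_n\le\pi(0)/8$. Put
$$
\mathsf S_k=\sum_{i=1}^k\Delta_i,\qquad L=\Big\lceil\big\{\lambda_*^{-1}\log(\sqrt n\log n)\big\}^{1/(1-\alpha)}\Big\rceil ,
$$
and fix $L<t\le n^{1/3}$. By linearity, $\mathsf S_n=\mathsf S_t+G_t\Delta_t+H_t$, where $G_t,H_t$ depend only on the states after time $t$. Here $G_t=\sum_{t<k\le n}\Pi_{t,k}\ge0$.

Since $n\beta_n=o(\sqrt n)$ and $\widetilde\sigma_n\asymp1$, there is a constant $A$ with $\mathbb P(\mathsf S_n<-A\sqrt n)\le\pi(0)/4$. By Lemma 3.3, almost surely $|\Delta_k|\le1$ for all large $k$. Hence, uniformly in $t$,
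$$
\mathbb P(|\Delta_t|>1\text{ or }\mathsf S_t>\sqrt n)\le\pi(0)/4 .
$$
Because $\mathbb P(X_t=0)=\pi(0)$, these two bounds imply
$$
\mathbb P\big(G_t+H_t\ge-(A+1)\sqrt n\ \big|\ X_t=0\big)\ge\tfrac12 .
$$
By the Markov property, the same holds conditionally on $X_0=t$.

On $\{X_0=t\}$ we have $\Delta_k=(1+\epsilon_k)\Delta_{k-1}+\epsilon_k\pi(0)$ for $k<t$. Consequently $\Delta_t\ge1$ and
$$
\mathsf S_t\ge\Delta_L\ge c\exp(\lambda_*L^{1-\alpha})\ge c\sqrt n\log n.
$$
Thus $\mathbb P(T_n>c\log n\mid X_0=t)\ge1/2$. Summing over $t$ gives
$$
d_n\ge\frac12\sum_{L<t\le n^{1/3}}\pi(t)-\{1-\Phi(c\log n)\}. \tag{3.12}
$$
The Gaussian term is smaller than every power of $n$.

In case 2, the sum has order $L^{1-p}$. In case 1, the terms with $t\le L+L^\alpha$ contribute at least
$$
cL^\alpha e^{-\lambda L^{1-\alpha}}\ge c\,n^{-\lambda/(2\lambda_*)}(\log n)^{\alpha/(1-\alpha)-\lambda/\lambda_*}.
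$$
For $\lambda\le\lambda_*$ the power of the logarithm is positive, because $\alpha>1/2$. This also settles the endpoint $\lambda=\lambda_*$. $\square$

## Appendix A. Proofs of Lemmas 3.1–3.3

### A.1 Regeneration

Replacing $\mu$ by $\mu P^j$ conditioned on $\mathsf C$ for a suitable $j$, and adjusting $m$ and $c_*$, we may assume $\mu(\mathsf C)=1$.

Start a trial of $m$ steps at time $\tau_{\mathsf C}$. If it leads from $x$ to $x'$, declare it a success with probability $c_*\frac{d\mu}{dP^m(x,\cdot)}(x')$, using the uniform variable revealed at its end. Start the next trial at the first visit to $\mathsf C$ at or after that time. Let $t_0<t_1<\cdots$ be the ends of the successful trials. With $t_{-1}=0$, put
$$
I_j=(t_{j-1},t_j],\quad \tau_j=t_j-t_{j-1},\quad W_j=\sum_{i\in I_j}w_i,\quad x_j=X_{t_j},\quad \mathcal H_j=\mathcal F_{t_j}.
$$
The state $x_j$ has law $\mu$ and is independent of $(\mathcal H_{j-1},t_j)$. Later cycles depend on $\mathcal H_j$ only through $x_j$. Hence the cycles with $j\ge1$ are stationary and one-dependent. With $\bar\tau=\mathbb E\tau_1$, the occupation formula [1, Section VII.3] reads
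$$
\mathbb E\sum_{i\in I_1}f_i=\mathbb E\sum_{i\in I_1}f_{i-1}=\bar\tau\,\pi(f). \tag{A.1}
$$

The number $\mathsf N$ of trials in a cycle is geometric. For $j\ge1$,
$$
W_j=\sum_{i\ge1}\mathbf 1_{\{\mathsf N\ge i\}}W^{(i)}, \tag{A.2}
$$
where $W^{(i)}$ sums $w$ from the start of trial $i$ to the start of the next trial. It covers at most $m$ excursions from $\mathsf C$, and $\{\mathsf N\ge i\}$ is known when it begins. For $W_0$ there is the additional term $W_{\mathsf C}$. Minkowski's inequality gives
$$
\mathbb E[W_j^3|\mathcal H_{j-1}]\le C\quad(j\ge1),\qquad \mathbb EW_0^2\le C.
$$

Let $W_{(k)}=W_j$ for $k\in I_j$. For $j\geq1$, cycle $j$ is independent of $t_{j-1}$, and $\sum_j\mathbb P(t_{j-1}=s)\le1$ for each $s$. Therefore, for $g\ge0$,
$$
\mathbb Eg(W_{(k)})\le\mathbb Eg(W_0)+\mathbb E[\tau_1g(W_1)]. \tag{A.3}
$$
In particular, $\|W_{(k)}\|_2\le C$.

### A.2 Proof of Lemma 3.1

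Cycles end in $\mathsf C$, so (A.1) gives $\bar\tau\,\mathbb E_\pi W_{\mathsf C}^2\le\mathbb E\tau_1W_1^2<\infty$. Hence $w,\omega\in L^2(\pi)$. The uniform moment bound follows from $w_{k+1}\le W_{(k+1)}$ and $\omega_k\le\mathbb E[W_{(k+1)}|\mathcal F_k]$.

The function $G=w+\mathbf 1_{\mathsf C^c}\omega$ satisfies $\pi(G)<\infty$ and $PG=\omega\le G-w+C\mathbf 1_{\mathsf C}$. For an aperiodic irreducible chain with such a drift function, [16, Theorem 14.0.1] gives
$$
\sum_{t\ge0}\sup_{|f|\le w}|P^tf(x)-\pi(f)|\le C(1+G(x)).
$$
Applying $P$ gives the first bound in (3.3). The second follows because the total variation distance is nonincreasing in $t$. $\square$

We record two consequences. For $f\in\{h,\delta\}$, the process $\sum_{i=1}^kf_i+v_f(X_k)$ is a martingale. Within cycle $j$, $|v_f(X_k)|\le C\,\mathbb E[W_j|\mathcal F_k]$, so optional stopping gives
$$
\mathbb E\Big[\sum_{k<i\le t_j}f_i+v_f(x_j)\Big|\mathcal F_k\Big]=v_f(X_k)\quad\text{on }\{t_{j-1}\le k\le t_j\}. \tag{A.4}
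$$
For $j\ge1$ define
$$
\xi_j=\sum_{i\in I_j}\delta_i+v_\delta(x_j)-v_\delta(x_{j-1}),\qquad \chi_j=\sum_{i\in I_j}h_i+v_h(x_j)-v_h(x_{j-1}).
$$
These are $\mathcal H_j$-martingale differences. They are bounded by $CW_j$, since $v_\delta$ and $v_h$ are bounded on $\mathsf C$. Under $\pi$, a one-step increment of the martingale for $\delta$ has variance $\pi((\delta+v_\delta)^2-v_\delta^2)=\Gamma$. Orthogonality and (A.1) give
$$
\mathbb E\xi_1^2=\bar\tau\,\Gamma. \tag{A.5}
$$

### A.3 Proof of Lemma 3.2

We have $\epsilon_{i:k}\ge c(k-i)\epsilon_i$ for $i\le k\le2i$, and $\epsilon_{i:k}\ge ck^{1-\alpha}$ for $k>2i$. Thus $\sum_{k\ge i}e^{-c\epsilon_{i:k}}\le C/\epsilon_i$.

Let $\rho_k\equiv1$ or $\rho_k=\epsilon_k$. For $\iota\in\{1,2\}$ and a sequence with $|g_k|\le C\rho_k$ that vanishes for $k>n$, put
$$
g_i^*=\epsilon_i\sum_{k\ge i}g_k\prod_{i<l\le k}(1-\iota\bar a\epsilon_l). \tag{A.6}
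$$
The preceding bound and the identity $g_i^*/\epsilon_i=g_i+(1-\iota\bar a\epsilon_{i+1})g_{i+1}^*/\epsilon_{i+1}$ give
$$
|g_i^*|\le C\rho_i,\qquad |g_{i+1}^*-g_i^*|\le C\rho_i\epsilon_i. \tag{A.7}
$$
For fixed $0<\vartheta<\vartheta'\le1$, splitting the sum at $\vartheta'K$ also gives
$$
\max_{i\le\vartheta K}|g_i^*|\le C\max_{k\le\vartheta'K}|g_k|+Ce^{-cK^{1-\alpha}}. \tag{A.8}
$$
The weights $q_i$ are the case $g=\mathbf 1_{(n_0,n]}$, $\iota=1$. This proves the first two bounds. Keeping the first $\lfloor1/\epsilon_i\rfloor$ terms proves the lower bound.

For the total variation it suffices to take $n_0=0$, since the general weights are a difference of two such sequences. For $i\le n$,
$$
q_i=\epsilon_i+(1-\gamma_i\epsilon_i)q_{i+1},\qquad \gamma_i=\bar a+\epsilon_i^{-1}-\epsilon_{i+1}^{-1}\uparrow\bar a .
$$
Beyond a fixed index, $0<\gamma_i\epsilon_i<1$, and backward induction gives $q_{i+1}\le q_i\le1/\gamma_i$. So $q$ is bounded and monotone beyond that index.

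Finally, summation by parts writes $\sum q_i\delta_i$, under $\pi$, as a martingale of variance $V_{0,n}$ plus a remainder. The remainder has $L^2$ norm at most $\|v_\delta\|_{L^2(\pi)}(|q_1|+\sum_i|q_{i+1}-q_i|)\le C$. $\square$

### A.4 Proof of Lemma 3.3

(i) Apply a union bound in (A.2), with threshold $ct/i^2$ for the $i$th term. This gives $\mathbb P(W_1>t)\le Ct^{-p}$ and $\mathbb P(W_0>t)\le Ct^{1-p}$. By (A.3), $\mathbb P(W_{(k)}>t)\le Ct^{1-p}$.

We claim that, for $\pi$-centered $f$ with $|f|\le Cw$ and every $\eta'>0$,
$$
\mathbb P\Big(\max_{l\le\ell}\Big|\sum_{k<i\le k+l}f_i\Big|>\eta'\ell\Big)\le C_{\eta'}\ell^{1-p}. \tag{A.9}
$$
Let $J=\min\{j:t_j>k\}$ and $F_j=\sum_{i\in I_j}f_i$. The maximum is at most
$$
CW_{(k+1)}+C\max_{1\le i\le\ell}W_{J+i}+\max_{l\le\ell}|F_{J+1}+\dots+F_{J+l}|.
$$
The cycles after $J$ have the stationary law, so the tail bounds handle the first two terms.

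In the last term, separate even and odd indices. For centered i.i.d. variables, the maximal form of the Fuk–Nagaev inequality [11] is
$$
\mathbb P\Big(\max_{l\le\ell}|F_1+\dots+F_l|\ge x\Big)\le\ell\,\mathbb P(|F_1|>y)+2\Big(\frac{e\ell\,\mathbb EF_1^2}{xy}\Big)^{x/y}.
$$
Taking $x=c\eta'\ell$ and $y=x/p$ proves (A.9).

Partition $(s,\infty)$ into consecutive blocks, giving the block that starts at $k$ the length $\ell=\lceil zk^\alpha\rceil\le k$. The step sizes in each block sum to a quantity of order $z$. Suppose that the event in (A.9) occurs in no block. Summation by parts then bounds $|\sum\epsilon_if_i|$ by $C\eta'z$ on every subinterval of a block.

An interval $(j,k]$ meets at most $2+C\epsilon_{j:k}/z$ blocks. So (3.4) holds if $\eta'$ is small enough. The exceptional probability is at most
$$
C\sum_{\text{blocks}}\ell^{1-p}\le C\sum_{k\ge s}(zk^\alpha)^{-p}\le Cs^{1-\alpha p}z^{-p}.
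$$

(ii) Taking $f=w-\pi(w)$ in (3.4) gives both bounds on $w$. The product bounds follow from $e^{-2|x|}\le1-x\le e^{-x}$ for $|x|\le1/2$, together with (3.4) for $h$.

Put $F_i=\sum_{i<l\le k}\epsilon_l\delta_l$. Solving the recursion and summing by parts gives
$$
\Delta_k=\Pi_{s,k}(\Delta_s-F_s)-\sum_{s<i\le k}F_{i-1}\,\epsilon_ia_i\,\Pi_{i,k}.
$$
Here $|F_s|\Pi_{s,k}\le C\eta$ and $|F_{i-1}|\Pi_{i,k}\le C\eta e^{-c\epsilon_{i:k}}$. Group the indices by the integer part of $\epsilon_{i:k}$. In each group $\sum\epsilon_i|a_i|\le C$, which proves (3.6). $\square$

## Appendix B. Proof of Lemma 3.4

We first note that
$$
|y_i-y_{i-1}|\le C\epsilon_iw_i,\qquad |e_i|\le Cw_i. \tag{B.1}
$$
The first bound is clear if $\epsilon_iw_i\ge c$ or $|\Delta_{i-1}|\le6$. Otherwise, for small $c$, both iterates lie on the same side of $[-3,3]$, and $y_i=y_{i-1}$. The second bound follows from (3.1). In particular, for some $c_1>0$ and all $j\ge1$,
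$$
e_i=0\text{ on }I_j\quad\text{if }|\Delta_{t_{j-1}}|\le2\text{ and }\epsilon_{t_{j-1}}W_j\le c_1. \tag{B.2}
$$

For the window $(k,l]$, let $\mathcal J=\{j:k<t_{j-1}\le l\}$. This set has at most $l-k$ elements. Its $i$th element is $J+i$, where $J=\min\{j:t_j>k\}$ is a stopping time, and $t_{J+i-1}\ge i$. The notation $O_{3/2}(x)$ stands for a variable with $L^{3/2}$ norm at most $Cx$.

The following lemma passes between sums over times and sums over cycles.

**Lemma B.1.** Let $(\rho_i,\mathfrak r)$ be $(1,\sqrt{l-k})$ or $(\epsilon_i,1)$. Let $U$ be adapted, with $|U_i|\le C\rho_i$ and $|U_i-U_{i-1}|\le C\rho_i\epsilon_iw_i$. If $f$ is $\pi$-centered with $|f|\le Cw$, and $\phi$ is bounded, then
$$
\sum_{k<i\le l}f_iU_{i-1}=O_{3/2}(\mathfrak r),\qquad 
\sum_{j\in\mathcal J}\phi(x_{j-1})U_{t_{j-1}}=\frac{\mu(\phi)}{\bar\tau}\sum_{k<i\le l}U_i+O_{3/2}(\mathfrak r).
$$

*Proof.* Replacing $(k,l]$ by $\bigcup_{j\in\mathcal J}I_j$ costs $C(W_{(k+1)}+W_{(l+1)})$. Freezing $U$ at the start of each cycle costs $C\sum_{j\in\mathcal J}\rho_{t_{j-1}}\epsilon_{t_{j-1}}W_j^2$. The $L^{3/2}$ norm of this last sum is at most $C\sum_{i\le l-k}\rho_i\epsilon_i\le C\mathfrak r$.

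It remains to bound $\sum_{j\in\mathcal J}F_jU_{t_{j-1}}$, where $F_j=\sum_{i\in I_j}f_i$ or $F_j=\phi(x_{j-1})-\mu(\phi)\tau_j/\bar\tau$. In both cases, $\mathbb E[F_j|\mathcal H_{j-1}]=g(x_{j-1})$ with $g$ bounded and $\mu(g)=0$.

Thus $F_j+g(x_j)-g(x_{j-1})$ is a martingale difference, and its weighted sum has $L^2$ norm at most $C(\sum_{i\le l-k}\rho_i^2)^{1/2}\le C\mathfrak r$. Summation by parts bounds the contribution of $g(x_{j-1})-g(x_j)$ by a constant plus the freezing cost. $\square$

**Proof of (i).** Apply Lemma B.1 with $U_i=q_{i+1}$ and with $U_i=q_{i+1}y_i$. The bias term is at most $C\epsilon_{k:l}\le C\sqrt{l-k}$.

**Proof of (ii).** Let $s=\lfloor n_0/2\rfloor$, and let $\zeta_j$ be the indicator of $\{s<t_{j-1}\le n,\ |\Delta_{t_{j-1}}|>2\}$. By (B.1) and (B.2),
$$
M_s\le B+CW_{(s+1)}+C\sum_{j\ge1}\epsilon_j^2W_j^3+C\sum_{j\ge1}\zeta_jW_j .
$$
The two middle terms have bounded expectation. The $\zeta_j$ are predictable and $\sum\zeta_j\le B$. Stopping before their sum exceeds $\sqrt n$ gives
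$$
\mathbb E\Big(\sqrt n\wedge\sum_j\zeta_jW_j\Big)\le\sqrt n\,\mathbb P(B>\sqrt n)+C\,\mathbb E(B\wedge\sqrt n)\le C\,\mathbb E(B\wedge\sqrt n).
$$
By (A.8), $|R_l|\le C+CM_s+Ce^{-cn_0^{1-\alpha}}\sum_{i=1}^sw_i$. The last term has bounded expectation, which proves (ii).

**Proof of (iii).**

*Step 1: weighted sums of $y$ and $y^2$.* We show that
$$
\sum_{k<i\le l}q_i\epsilon_iy_i=O_{3/2}(1)+O(M_s),\qquad \sum_{k<i\le l}q_i^2y_i^\iota=O_{3/2}(\sqrt n)+O(M_s)\quad(\iota=1,2). \tag{B.3}
$$
For $\iota=1,2$, equation (3.1) gives
$$
y_i^\iota=(1-\iota\bar a\epsilon_i)y_{i-1}^\iota-\iota\epsilon_iy_{i-1}^{\iota-1}(\delta_i+h_iy_{i-1}-e_i)+(\iota-1)(y_i-y_{i-1})^2 .
$$
Let $g_i$ be $q_i\epsilon_i$ or $q_i^2$ on $(k,l]$, and zero elsewhere. With $g^*$ as in (A.6),
$$
\sum_ig_iy_i^\iota=O(1)-\iota\sum_{i=1}^ng_i^*y_{i-1}^{\iota-1}(\delta_i+h_iy_{i-1}-e_i)+(\iota-1)\sum_{i=1}^n\frac{g_i^*}{\epsilon_i}(y_i-y_{i-1})^2 .
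$$
Lemma B.1 and (A.7) handle the terms containing $\delta$ and $h$.

The terms of the last sum are $O(\min\{w_i,\epsilon_iw_i^2\})$. That sum is therefore bounded by $CW_0+C\sum_{j=1}^n\epsilon_jW_j^2=O_{3/2}(\sqrt n)$.

Let $K=k\vee n_0$. By (A.8), $|g_i|\le Ce^{-cK^{1-\alpha}}$ for $i\le0.95K$. A second application gives $|g_i^*|\le Ce^{-cK^{1-\alpha}}$ for $i\le s$. Hence $\sum|g_i^*e_i|\le CM_s+O_{3/2}(1)$, which proves (B.3).

*Step 2: one cycle.* Put $\Psi_j=v_\delta(x_j)+v_h(x_j)y_{t_j}$ and
$$
Y_j=\sum_{i\in I_j}(\delta_i+h_iy_{i-1}+\kappa\epsilon_i)+\Psi_j-\Psi_{j-1}.
$$
Then $|\Psi_j|\le C$ and $|Y_j|\le CW_j$. Freezing $q$ on each cycle costs at most $C\sum_i|q_i-q_{i-1}|W_{(i)}=O_{3/2}(1)$. The two boundary cycles also cost $O_{3/2}(1)$, and the terms in $\Psi$ cost $O(1)$ by summation by parts. Thus
$$
Z_{k,l}=-\sum_{j\in\mathcal J}q_{t_{j-1}}Y_j+O_{3/2}(1). \tag{B.4}
$$

Fix $j\ge1$, and write $t=t_{j-1}$, $x=x_{j-1}$ and $H_i=\sum_{i<i'\le t_j}h_{i'}+v_h(x_j)$. Summation by parts gives
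$$
Y_j=\xi_j+\chi_jy_t+\sum_{i\in I_j}\{(y_i-y_{i-1})H_i+\kappa\epsilon_i\}.
$$
By (B.1), the last sum is $O(\epsilon_tW_j^2)$. More precisely, it equals
$$
\epsilon_t\sum_{i\in I_j}(\kappa-\delta_iH_i-a_iH_iy_t)+O\big(\epsilon_t^2W_j^3+\epsilon_tW_j^2\mathbf 1_{\{|\Delta_t|>2\}}\big).
$$
If a condition of (B.2) fails, this follows from the crude bound. Otherwise $e_i=0$ on the cycle, and we use $|y_{i-1}-y_t|\le C\epsilon_tW_j$ and $|\epsilon_i-\epsilon_t|\le C\epsilon_t^2W_j$.

It follows that there are functions $\phi_0,\phi_1,\psi_0,\psi_1,\psi_2$, bounded on $\mathsf C$, such that
$$
\mathbb E[Y_j|\mathcal H_{j-1}]=\epsilon_t\{\phi_0(x)+\phi_1(x)y_t\}+O\big(\epsilon_t^2+\mathbf 1_{\{|\Delta_t|>2\}}\big),
$$
$$
\operatorname{Var}(Y_j|\mathcal H_{j-1})=\psi_0(x)+\psi_1(x)y_t+\psi_2(x)y_t^2+O(\epsilon_t).
$$
For the variance we used $|Y_j^2-(\xi_j+\chi_jy_t)^2|\le C\epsilon_tW_j^3$. By (A.4) and (A.1), $\mu(\phi_0)=\bar\tau\{\kappa-\pi(\delta v_h)\}=0$. By (A.5), $\mu(\psi_0)=\bar\tau\Gamma$.

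*Step 3: the martingale.* Let
$$
D_j=-\mathbf 1_{\{j\in\mathcal J\}}q_{t_{j-1}}\{Y_j-\mathbb E[Y_j|\mathcal H_{j-1}]\},\qquad A_j=\sum_{i\le j}\mathbb E[D_i^2|\mathcal H_{i-1}].
$$
Note that $\sum_{k<i\le l}|q_i|\mathbf 1_{\{|\Delta_i|>2\}}\le C+CM_s$. Sum the two expansions of Step 2 using Lemma B.1 and (B.3). Together with (B.4), this gives a variable $\Xi\ge1$ with $\|\Xi\|_{3/2}\le C$ such that, for $V=V_{k,l}$,
$$
\Big|Z_{k,l}-\sum_jD_j\Big|\le\Xi+CM_s,\qquad |A_\infty-V|\le\sqrt n\,\Xi+CM_s. \tag{B.5}
$$
Also $A_\infty+V\le Cn$.

*Step 4: Lindeberg replacement.* Work conditionally on $\mathcal H_J\supset\mathcal F_k$. Let $\sigma$ be the largest $j\in[J,J+n]$ with $A_j\le V$. This is a stopping time, because $A$ is predictable. Put $F(v,z)=\mathbb Ef((z+N\sqrt v)/\sqrt n)$.

Telescope $F(V-A_j,\sum_{i\le j}D_i)$ over $J\le j\le\sigma$. Each step replaces a Gaussian increment by one with the same conditional mean and variance. Since $\mathbb E[|D_j|^3|\mathcal H_{j-1}]\le C$, Taylor's formula bounds the total expected change by $C[f]/\sqrt n$.

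Both $V-A_\sigma$ and $A_\infty-A_\sigma$ are at most $|A_\infty-V|+C$. By a second-order Taylor expansion, removing the remaining Gaussian and restoring the increments after $\sigma$ costs at most
$$
C[f]\,n^{-1}\,\mathbb E\big[1+|A_\infty-V|\ \big|\ \mathcal H_J\big].
$$
Finally, replacing $\sum D_j$ by $Z_{k,l}$ changes the value of $f$ by at most $\min\{2,[f]\,|Z_{k,l}-\sum D_j|/\sqrt n\}$. Insert (B.5) and condition on $\mathcal F_k$ to obtain (iii). $\square$

## Appendix C. Proofs of Lemmas 3.5 and 3.6

### C.1 Proof of Lemma 3.5

*Step 1: one bridge.* Start the chain from $\pi$. Let $(X_i')_{0\le i\le\ell}$ be a conditionally independent copy of $(X_i)_{0\le i\le\ell}$ given the two endpoints, and write $f_i'=f(X_i')$. Let $F$ be the event that
$$
\Big|\sum_{i=1}^\ell(\delta_i-\delta_i')\Big|\ge\frac{\sqrt\ell}H
$$
and that all partial sums of $\delta_i,\delta_i',h_i,h_i'$ up to time $\ell$ have modulus at most $H\sqrt\ell$. We claim that, for some $H$ and $\ell_0$, $\mathbb P_\pi(F)\ge1/2$ for all $\ell\ge\ell_0$.

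The martingales of Appendix A.2 have stationary square-integrable increments, and $v_h,v_\delta\in L^2(\pi)$. So the maximal partial sums are $O(\sqrt\ell)$ in $L^2$. The central limit theorem for stationary ergodic martingale differences shows that $G_\ell=\ell^{-1/2}\sum_{i=1}^\ell\delta_i$ converges to $\mathcal N(0,\Gamma)$.

For fixed $j$, deleting the first and last $j$ terms changes $G_\ell$ by $o_{\mathbb P}(1)$. By (3.3), the joint law of $X_0$, $(X_j,\dots,X_{\ell-j})$ and $X_\ell$ is within $C/j$ of the product law in total variation. Hence $\mathbb E_\pi[e^{\mathrm itG_\ell}|X_0,X_\ell]\to e^{-\Gamma t^2/2}$ in $L^1$. It follows that $G_\ell-G_\ell'$ converges to $\mathcal N(0,2\Gamma)$. Since $\Gamma>0$, the claim follows.

*Step 2: many bridges.* For a small constant $c_2$ to be chosen, put
$$
L=\lceil n^{\alpha+\gamma/2}\rceil,\quad K=\Big\lfloor\frac n{4L}\Big\rfloor,\quad k_j=n_2+jL,\quad \ell=\big\lfloor\min\{c_2u^{-2},n^{\alpha-\gamma/2}\}\big\rfloor .
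$$
Once $c_2$ is fixed, we take $u_0$ so small that $\ell\ge\ell_0$. In the stated range of $u$, we have $Ku^2\ell\ge cn^\gamma$.

Form $X'$ by independently resampling the bridges on $[k_j,k_j+\ell]$, $1\le j\le K$. Let $F_j$ be the event $F$ for the $j$th bridge. By (3.3), its conditional probability given both paths up to time $k_{j-1}+\ell$ is at least $1/4$, provided that $\omega(X_{k_{j-1}+\ell})\le cL$.

By Lemma 3.1, this condition fails for some $j$ with probability at most $CK/L^2\le Cn^{1-3\alpha}$. Azuma's inequality now shows that at least $K/8$ of the events $F_j$ occur, outside an event of probability $Cn^{1-3\alpha}$.

For $\sigma\in\{0,1\}^K$, let $X^\sigma$ use the resampled bridge exactly where $\sigma_j=1$. Each $X^\sigma$ has the law of $X$ and agrees with $X$ up to time $n_2$. Therefore
$$
\mathbb E[\mathbf 1_{\mathcal A}e^{\mathrm iu\Sigma}]=\mathbb E\Big[\mathbf 1_{\mathcal A}\,2^{-K}\sum_\sigma e^{\mathrm iu\Sigma^\sigma}\Big]. \tag{C.1}
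$$

Fix a small $\eta$, to be chosen below. Outside an event of probability $C_\eta n^{1-3\alpha}$, both $X$ and $X'$ lie in $\Omega(n_1,1)$. Splitting intervals at the times $k_j$ then shows that every $X^\sigma$ satisfies (3.4) with $z=1$ and with $2\eta$ in place of $\eta$. We work on this event intersected with $\mathcal A$. There, all the paths satisfy (3.5), and $|\Delta_i^\sigma|\le C\eta$ for $i\ge n_2$.

*Step 3: the effect of one switch.* Fix all coordinates of $\sigma$ except the $j$th. Let $\Pi^0$ denote the products when $\sigma_j=0$, and $\Delta^1$ the errors when $\sigma_j=1$. Subtracting the two recursions shows that the switch changes $\Sigma^\sigma$ by
$$
\Upsilon_j(\sigma)=\sum_{k_j<i\le k_j+\ell}Q_i\{\delta_i-\delta_i'+(h_i-h_i')\Delta_{i-1}^1\},\qquad Q_i=\epsilon_i\sum_{k=i}^n\Pi^0_{i,k}.
$$
The other coordinates affect $Q_i$ and $\Delta^1_{i-1}$ only through products over at least $L/2$ steps. By (3.5), this effect is $O(\exp(-cn^{\gamma/2}))$. Since $w_i,w_i'\le1/\epsilon_i$, we obtain, with $\Upsilon_j=\Upsilon_j(0)$,
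$$
\Sigma^\sigma=\Sigma+\sum_j\sigma_j\Upsilon_j+O(n^{-2}),\qquad 
\Big|2^{-K}\sum_\sigma e^{\mathrm iu\Sigma^\sigma}\Big|\le\prod_j|\cos(u\Upsilon_j/2)|+Cn^{-2}. \tag{C.2}
$$

By (3.5), $c\le Q_i\le C$. The identity $Q_{i-1}/\epsilon_{i-1}=1+(1-\epsilon_ia_i)Q_i/\epsilon_i$ gives $|Q_i-Q_{i-1}|\le C\epsilon_iw_i$. Since $\ell\epsilon_n\to0$, both $Q$ and $\Delta^1$ have total variation at most $C\eta$ on the bridge interval. Summation by parts gives, on $F_j$,
$$
\Big|\Upsilon_j-Q_{k_j+\ell}\sum_{k_j<i\le k_j+\ell}(\delta_i-\delta_i')\Big|\le C\eta H\sqrt\ell .
$$

Choose $\eta$ to be a small multiple of $H^{-2}$. Then $c\sqrt\ell\le|\Upsilon_j|\le C\sqrt\ell$ on $F_j$. Next choose $c_2$ so that $|u\Upsilon_j|\le1$ on $F_j$. Each event $F_j$ then contributes a factor at most $\exp(-cu^2\ell)$ to (C.2). When $K/8$ of them occur, the product is at most $\exp(-cn^\gamma)$. Insert this in (C.1) and add the exceptional probabilities. $\square$

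### C.2 Proof of Lemma 3.6

Put $\Lambda_j=\exp(\lambda_*\tau_j^{1-\alpha})$. We first check that
$$
\mathbb E[\Lambda_j^rW_j^3|\mathcal H_{j-1}]\le C\quad(j\ge1),\qquad \mathbb E\Lambda_0^rW_0^2\le C. \tag{C.3}
$$
If $a\ge0$, then $\Lambda_j=1$ and (C.3) was proved in Appendix A.1.

In the other case, $W_j\le C\tau_j$. Let $\tau^{(i)}$ be the lengths of the pieces in (A.2), including the initial wait when $j=0$. Since $t^{1-\alpha}$ is subadditive, $\exp\{\lambda(\tau^{(i)})^{1-\alpha}\}$ has bounded conditional mean.

Fix $r\lambda_*<\lambda'<\lambda$. The inequalities $t^{-\alpha}(x\wedge t)\le x^{1-\alpha}$ and $e^x\le1+xe^x$ show that $\exp\{\lambda't^{-\alpha}(\tau^{(i)}\wedge t)\}$ has conditional mean at most $1+Ct^{-\alpha}$. Hence, conditionally on $\mathcal H_{j-1}$ when $j\ge1$,
$$
\mathbb P(\tau_j>t)\le\mathbb P(\mathsf N>t^{1-\alpha/2})+C\exp(-\lambda't^{1-\alpha}+Ct^{1-3\alpha/2}).
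$$
This proves (C.3).

Let $\langle y\rangle=1+|y|$ and
$$
\mathcal U(y)=y^4(1+y^2)^{r/2-2},\qquad \mathcal V(y)=\min\{y^2,|y|^r\}.
$$
Then $\mathcal U\asymp\min\{y^4,|y|^r\}$, and
$$
y\,\mathcal U'\ge r\,\mathcal U,\qquad \langle y\rangle|\mathcal U'|+\langle y\rangle^2|\mathcal U''|\le C\mathcal V,\qquad \langle y\rangle^3|\mathcal U'''|\le C\langle y\rangle^r .
$$
Define
$$
\mathcal L_j=\epsilon_{t_j}^{-1}\,\mathcal U(\Delta_{t_j})-\mathcal U'(\Delta_{t_j})\{v_\delta(x_j)+v_h(x_j)\Delta_{t_j}\}.
$$
For $j\ge1$, write $t=t_{j-1}$, $y=\Delta_t$ and $\epsilon=\epsilon_t$. We claim that
$$
\mathcal L_j-\mathcal L_{j-1}\le-\mathcal U'(y)(\bar a\tau_jy+\xi_j+\chi_jy)+C\Lambda_j^rW_j^3\big\{t^{\alpha-1}\mathcal U(y)+\epsilon\mathcal V(y)+\epsilon^2\langle y\rangle^r\big\}. \tag{C.4}
$$

Suppose first that $\epsilon W_j\le c_3$, for a small constant $c_3$. Then $|\Delta_i-y|\le C\epsilon W_j\langle y\rangle$ throughout the cycle, and
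$$
\Delta_{t_j}-y=-\epsilon\sum_{i\in I_j}(a_iy+\delta_i)+O(\epsilon^2W_j^2\langle y\rangle).
$$
Taylor's formula and $\epsilon_{t_j}^{-1}-\epsilon^{-1}\le Ct^{\alpha-1}W_j$ give (C.4).

Suppose next that $\epsilon W_j>c_3$. Then $\epsilon_{t_j}^{-1}\le CW_j$, and (3.11) gives $\langle\Delta_i\rangle\le C\Lambda_j\epsilon W_j\langle y\rangle$ throughout the cycle. Each of $\mathcal L_j$, $\mathcal L_{j-1}$ and the first term on the right of (C.4) is then $O(\Lambda_j^r\epsilon^2W_j^3\langle y\rangle^r)$. This proves (C.4).

Now $\mathcal V\le C(\sqrt{\mathcal U}+\mathcal U)$, $\langle y\rangle^r\le C(1+\mathcal U)$ and $t\ge j$. Taking conditional expectations in (C.4) and using Young's inequality gives, for all large $j$,
$$
\mathbb E[\mathcal L_j-\mathcal L_{j-1}|\mathcal H_{j-1}]\le-c\,\mathcal U(\Delta_{t_{j-1}})+C\epsilon_j^2,\qquad \mathcal L_j\ge-C .
$$
Each $\mathcal L_j$ is integrable. Indeed, $\epsilon_{t_0}^{-1}\langle\Delta_{t_0}\rangle^r\le C\Lambda_0^rW_0^2$, and cycle $j$ multiplies the corresponding quantity by at most $C\Lambda_j^rW_j^2$. Summing the drift inequality therefore gives $\sum_j\mathbb E\,\mathcal U(\Delta_{t_j})<\infty$.

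Finally, the same two cases show that
$$
\sum_{i\in I_j}(|\Delta_i|-1)_+^r\le C\Lambda_j^rW_j^3\{\mathcal U(y)+\epsilon^2\}.
$$
Here we use that the left side vanishes when $|y|\le1/2$ and $\epsilon W_j\le c_3$. The initial cycle contributes at most $C\Lambda_0^rW_0^2$. Taking expectations with (C.3) and summing over $j$ completes the proof. $\square$
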